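\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage[colorlinks=true]{hyperref}

\title{Boolean combinations of positivity sets of hinge functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\relu}{ReLU}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}
\maketitle

\begin{abstract}
We ask how many positivity sets of one-layer ReLU networks are needed to build a polytopal subset of $\R^d$ by Boolean operations. For every hyperplane arrangement we determine the worst-case length of such a description up to logarithmic factors: it is a density of flags in the intersection lattice. For all sets in the plane, and for sets in general position in any dimension, the length is bounded in terms of $d$ alone, as in Br\"ocker's theorem on semialgebraic sets. For arbitrary arrangements of $n$ hyperplanes, $O(\log n)$ different positivity sets suffice, and this is optimal for $d\geq3$. The same flag density governs the size of the later layers of a ReLU classifier whose first layer is arbitrarily wide.
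\end{abstract}

\section{Introduction}

A \textit{hinge function} on $\R^d$ is a function
\[
h(x)=L_0(x)+\sum_{i=1}^{s}c_i|L_i(x)|,
\]
with real coefficients $c_i$ and affine linear $L_i$. These are the functions computed by ReLU networks with one hidden layer. We call $h$ \textit{homogeneous} if all $L_i$ are linear forms. The set $\{h>0\}$ is the \textit{positivity set} of $h$. It is always \textit{polytopal}, that is, a finite union of open convex polyhedra.

Schicho, Tewari and Warren \cite{STW} asked which polytopal sets are positivity sets. They settled the case of cones in the plane, and found a local obstruction in all dimensions, which already excludes a fan of three wedges. A related obstruction appears in \cite{LY}, and the analogous question for threshold units was studied in \cite{BKP}. On the other hand, two hidden layers compute every continuous piecewise linear function if both may be arbitrarily wide \cite{BHRSY,Zim}. Safran \cite{Saf} obtains lower bounds for such networks by forcing the first layer to be large.

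We want to know how much of the work of exact classification the first layer can do. If a polytopal set is not a positivity set, how many positivity sets does it take to describe it? For polynomials in place of hinge functions there is a striking answer, due to Br\"ocker and Scheiderer \cite{Bro,Sch}: every open semialgebraic subset of $\R^d$ is a union of boundedly many sets, each given by $d$ strict inequalities, and the bound depends only on $d$. See \cite{AB} for the case of convex polyhedra. This theory relies on multiplication, which is not available for hinge functions.

We show that a bound depending only on $d$ nevertheless holds for hinge functions, for all polytopal sets in the plane and for generic polytopal sets in every dimension. Thus one wide layer, followed by a bounded number of neurons, classifies such a set exactly, however many facets it has. The bound fails for some sets in $\R^3$. Our main result identifies precisely the arrangements for which it holds, and gives nearly matching upper and lower bounds for all the others.

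\section{Preliminaries}

\subsection{Statement of main results}

Throughout, $\A$ is an arrangement of $n\geq2$ affine hyperplanes in $\R^d$ whose normals span $\R^d$. Constants implied by $O$ and $\Omega$ depend only on $d$. The \textit{faces} of $\A$ are its relatively open cells, and the \textit{chambers} are the faces of full dimension. An \textit{$\A$-set} is an open set which is a union of faces. Every polytopal set is an $\A$-set for some $\A$.

A \textit{formula} for a set $P$ is an expression for $P$ in terms of positivity sets, unions, intersections and complements. Its \textit{length} is the number of occurrences of positivity sets. A ReLU network, possibly with skip connections, \textit{classifies} $P$ if its output is positive exactly on $P$. Its \textit{tail size} is the number of connections starting in the second or a later hidden layer. Networks of tail size zero compute hinge functions. For two hidden layers, the tail size is the width of the second layer. The width of the first layer is never restricted.

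Put $D=d+1$ and identify $\R^d$ with $\{x_D=1\}$ in $V=\R^D$. Let $\widehat\A$ consist of the linear spans of the hyperplanes of $\A$, together with $\{x_D=0\}$. For $P\subseteq\R^d$ put $\widehat P=\{tx:x\in P,\ t>0\}$. A \textit{flat} is an intersection of hyperplanes of $\widehat\A$; this includes $0$ and $V$. A \textit{step} is a pair of flats $E\subset F$ with $\dim F=\dim E+1$. A \textit{flag} is a chain $0=F_0\subset F_1\subset\dots\subset F_D=V$ of $D$ steps. For a set $\Phi$ of flags, let $S(\Phi)$ be the set of steps occurring in them. The \textit{flag density} $\kappa(\A)$ is the least integer $\kappa\geq2$ such that
\[
|\Phi|\leq\kappa\,|S(\Phi)|\qquad\text{for every set $\Phi$ of flags.}
\]

\begin{theorem}\label{thm:main}
Let $\kappa=\kappa(\A)$.
\begin{enumerate}
\item[(a)] Every $\A$-set has a formula of length $O(\kappa\log\kappa)$, and is classified by a network with three hidden layers and tail size $O(\kappa\log\kappa)$.
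\item[(b)] If $\kappa$ is large enough in terms of $d$, then some union $P$ of chambers of $\A$ has the following properties. Every formula for $P$ has length $\Omega(\kappa/\log\kappa)$ and involves at least $\log_2\kappa-O(1)$ different positivity sets. Every network with $\lambda$ hidden layers which classifies $P$ has tail size $\Omega(\kappa/(\lambda\log\kappa))$.
\end{enumerate}
\end{theorem}

A network of tail size $W$ makes use of at most $W+1$ hidden layers, so (b) gives $W^2=\Omega(\kappa/\log\kappa)$ at any depth. For a family of arrangements in $\R^d$, three statements are therefore equivalent: a bounded number of positivity sets suffices for each $\A$-set, a bounded tail suffices for each $\A$-set, and the flag density is bounded. Estimating $\kappa$ gives the following.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item[(a)] If $d\leq2$, or if any $D$ hyperplanes of $\widehat\A$ are independent, then every $\A$-set has a formula of length $O(1)$ and is classified by a network of tail size $O(1)$.
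\item[(b)] Let $d\geq3$, put $\gamma=1-1/\lceil d/2\rceil$, and let $m$ be large. The formula length needed in the worst case, over all $\A$-sets of all arrangements with at most $m$ chambers, is $O(m^\gamma\log m)$ and $\Omega(m^\gamma/\log m)$. The same holds for the tail size of networks with at most three hidden layers.
\end{enumerate}
\end{corollary}

Our second result shows that, even when the formula has to be long, it needs very few different positivity sets.

\begin{theorem}\label{thm:log}
For every $\A$ there are hinge functions $h_1,\dots,h_s$ with $s=O(\log n)$ such that the set $\{i:h_i(x)>0\}$ determines the face of $\A$ containing $x$. In particular, every $\A$-set is a Boolean combination of $O(\log n)$ positivity sets. For $d\geq3$ this order cannot be improved, even for a single set.
\end{theorem}

So a one-layer network with $O(\log n)$ outputs solves point location in $\A$ exactly, including on faces of lower dimension.

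The third result refers only to the set, through the local cones used in \cite{STW}. The \textit{local cone} of $\widehat P$ at $q\in V$ is
\[
C_q=\{v\in V:q+\epsilon v\in\widehat P\text{ for all sufficiently small }\epsilon>0\}.
\]
A cone is \textit{typical} for a linear subspace $F$ if it equals $C_q$ for all $q$ in some non-empty relatively open subset of $F$. Let $\nu(P)$ be the largest number of cones which are typical for one subspace.

\begin{theorem}\label{thm:local}
Every polytopal set $P\subseteq\R^d$ has a formula of length $O(\nu(P)^d)$, and is classified by a network with three hidden layers and tail size $O(\nu(P)^d)$. If $P$ is a union of relatively open simplices of a finite geometric simplicial complex whose vertex coordinates are algebraically independent over $\mathbb Q$, then $\nu(P)=O(1)$.
\end{theorem}

We do not estimate the width of the first layer, and we leave open whether the same tail sizes can be attained with two hidden layers.

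\subsection{Flags and chambers}

For each step $e=(E,F)$ fix a vector $v_e\in F\setminus E$. For a flag $\phi$ with steps $e_1,\dots,e_D$ and for $\sigma\in\{\pm1\}^D$, put
\[
x(\phi,\sigma)=\sum_{i=1}^D\epsilon^i\sigma_iv_{e_i}.
\]
The \textit{level} of a linear form $L\neq0$ in $\phi$ is the index $i$ such that $L$ vanishes on $F_{i-1}$ but not on $F_i$. If $L$ has level $i$, then for all sufficiently small $\epsilon>0$,
\begin{equation}\label{eq:level}
\sgn L(x(\phi,\sigma))=\sigma_i\sgn L(v_{e_i})\neq0.
\end{equation}
In particular, for small $\epsilon$ the point $x(\phi,\sigma)$ lies in a chamber of $\widehat\A$ which does not depend on $\epsilon$. Let $\Gamma(\Phi)$ be the set of these chambers for all $\phi\in\Phi$ and all $\sigma$. The next lemma is a variant of standard arguments with broken circuits and sign functions \cite{Bjo,VG}.

\begin{lemma}\label{lem:chambers}
For every set $\Phi$ of flags, $|\Gamma(\Phi)|\geq|\Phi|/D!$.
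\end{lemma}

\begin{proof}
Let $L_0,\dots,L_n$ define the hyperplanes of $\widehat\A$. For a flag $\phi$, let $b_i$ be the least $b$ such that $L_b$ has level $i$, and put $B(\phi)=\{b_1,\dots,b_D\}$. Since $F_{i-1}=F_i\cap\ker L_{b_i}$, at most $D!$ flags give the same set. Choose $\Phi'\subseteq\Phi$ with $|\Phi'|\geq|\Phi|/D!$ on which $B$ is injective, and consider the square matrix
\[
M(\phi,\phi')=\sum_\sigma\sigma_1\cdots\sigma_D\prod_{b\in B(\phi')}\sgn L_b(x(\phi,\sigma)),\qquad\phi,\phi'\in\Phi'.
\]
The product depends only on $\phi'$ and the chamber of $x(\phi,\sigma)$, so $M$ has rank at most $|\Gamma(\Phi)|$. By \eqref{eq:level}, an entry is non-zero exactly when the forms indexed by $B(\phi')$ have $D$ different levels in $\phi$. This holds for $\phi'=\phi$. If it holds for some $\phi'\neq\phi$, the minimality of the $b_i$ shows that the sum of $B(\phi')$ exceeds the sum of $B(\phi)$. Ordering by these sums makes $M$ triangular with non-zero diagonal.
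\end{proof}

\section{Examples}

We estimate the flag density in several cases. Together with Theorem \ref{thm:main}, the first two examples prove Corollary \ref{cor}.

\begin{example}
If $d\leq2$, a flag is determined by its step $(F_1,F_2)$, so $\kappa=2$. If any $D$ hyperplanes of $\widehat\A$ are independent, each step $(0,F_1)$ lies in $d!$ flags, so $\kappa\leq\max(2,d!)$. In the latter case there are $\Omega(n^d)$ chambers, and yet every union of them has a formula of bounded length.
\end{example}

\begin{example}\label{ex:fans}
Put $k=\lceil d/2\rceil$. Any flag is determined by the $k$ steps $(F_{2i-1},F_{2i})$ with $1\leq i\leq k$. Hence $|\Phi|\leq|S(\Phi)|^k$. If $\A$ has $m$ chambers, then $\widehat\A$ has $2m$, and $|\Phi|=O(m)$ by Lemma \ref{lem:chambers}. Therefore $\kappa=O(m^{1-1/k})$ for every arrangement.

To attain this bound, write $V$ as the direct sum of planes $U_1,\dots,U_k$ and, if $d$ is even, one further line. Choose $N\geq2$ lines through the origin in each $U_i$, and take their preimages under the projection onto $U_i$. If $d$ is even, add the hyperplane $U_1\oplus\dots\oplus U_k$. After a change of coordinates this is an arrangement $\widehat\A$ with $n\leq kN$ and $m\leq(2N)^k$. Consider the flags in which $F_{2i}=U_1\oplus\dots\oplus U_i$, and $F_{2i-1}$ is the sum of $F_{2i-2}$ and one of the chosen lines of $U_i$. There are $N^k$ of them, and they use at most $2kN+1$ steps. Thus $\kappa=\Omega(N^{k-1})$.

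For $d\geq3$ we get $\kappa=\Omega(n)$, so Theorem \ref{thm:main}(b) also gives the last claim of Theorem \ref{thm:log}. In $\R^3$ the arrangement consists of $N-1$ horizontal planes and $N$ planes through the vertical axis. The hard sets are stacks of fans, with a separate choice of wedges on each storey.
\end{example}

\begin{example}
Let $D=s^2$ with $s\geq2$. Repeat the last construction with $s$ summands of dimension $s$, each carrying $N$ generic hyperplanes. This gives $\Omega(N^{s(s-1)})$ flags using $O(N^{s-1})$ steps, so $\kappa=\Omega(n^{(s-1)^2})$. Some union of chambers then requires, in any network with two hidden layers, a second layer of width $\Omega(n^{d+2-2\sqrt{d+1}}/\log n)$.
\end{example}

\section{A lower bound from flags}

In this section we prove Theorem \ref{thm:main}(b). The point is that at the points $x(\phi,\sigma)$, a hinge function of any width has only $O(1)$ degrees of freedom for each step. We use Warren's theorem \cite{War} in the form given in \cite{GJ}: if $M\geq p$, then $M$ polynomials of degree at most $\Delta$ in $p$ real variables attain at most $(8e\Delta M/p)^p$ vectors of signs in $\{-1,0,1\}^M$.

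\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Choose $\Phi$ such that $S=S(\Phi)$ satisfies $(\kappa-1)|S|<|\Phi|\leq\kappa|S|$. The set $\Gamma(\Phi)$ is symmetric about the origin, so half of its chambers lie in $\{x_D>0\}$. These give $N$ chambers of $\A$, with $|\Phi|/(2D!)\leq N\leq2^D|\Phi|$ by Lemma \ref{lem:chambers}. With $p=D(|S|+1)$, the ratio $N/p$ is both $O(\kappa)$ and $\Omega(\kappa)$.

Suppose that each of the $2^N$ unions of these chambers has a formula or a network violating the claimed bounds, and fix one for each union. In a network, the input of each neuron beyond the first layer, and also the final output, is a hinge function plus a linear combination of outputs of neurons beyond the first layer. Only finitely many hinge functions occur in all these descriptions. Extend them to homogeneous hinge functions on $V$, and fix $\epsilon$ so small that \eqref{eq:level} holds for all the linear forms involved and for those defining $\widehat\A$.

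Let $h=L_0+\sum_jc_j|L_j|$ be one of these functions. For a step $e=(E,F)$, let $G_e$ be the sum of the forms $c_j\sgn(L_j(v_e))L_j$ over those $j\geq1$ for which $L_j$ vanishes on $E$ but not on $F$. By \eqref{eq:level},
\[
h(x)=L_0(x)+\sum_{i=1}^D\sigma_iG_{e_i}(x)\qquad\text{at }x=x(\phi,\sigma).
\]
Choose one point $x(\phi,\sigma)$ with $\phi\in\Phi$ for each of the $N$ chambers, and rescale it to lie in $\R^d$. The values of $h$ at these $N$ test points are fixed linear functions of the $p$ coefficients of $L_0$ and $(G_e)_{e\in S}$. By Warren's theorem, our hinge functions have at most $\kappa^{O(p)}$ sign patterns on the test points.

It follows that the formulas of length at most $\ell$ account for at most $\kappa^{O(p\ell)}$ unions. This is at most $2^{N/2}$ if $\ell\leq c\kappa/\log\kappa$, with $c>0$ small in terms of $d$. The formulas involving at most $K$ different positivity sets account for at most $2^{2^K}\kappa^{O(pK)}$ unions, which is at most $2^{N/2}$ if $2^K\leq c\kappa$.

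For networks we count layer by layer, as in \cite{BMM}. Tail size zero is covered by formulas of length one. Consider $\lambda$ hidden layers and tail size $W\geq1$, where $\lambda W\leq c\kappa/\log\kappa$. Ignoring unused neurons, there are at most $W+1$ nodes beyond the first layer, including the output. They can be placed and connected in $\kappa^{O(W)}$ ways. For each of these ways, the values at the test points depend on at most $(W+1)(p+1)$ real parameters. Once the signs of the inputs to earlier layers are fixed at all test points, the inputs to the next layer are at most $(W+1)N$ polynomials of degree at most $\lambda$ in the parameters. Applying Warren's theorem $\lambda$ times, we find at most $\kappa^{O(\lambda Wp)}\leq2^{N/2}$ unions.

There are at most $\kappa^2$ pairs $(\lambda,W)$, so $2^N\leq(\kappa^2+2)2^{N/2}$. As $N=\Omega(\kappa)$, this is false for large $\kappa$.
\end{proof}

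\section{Reading faces with hinge functions}

All three upper bounds come from one proposition. We describe the position of a point at up to $D$ different scales, and show that at each scale any yes-or-no question can be answered by a single hinge function. The description by scales is the one underlying the wonderful models of De Concini and Procesi \cite{DP}. From now on, hinge functions are homogeneous functions on $V$, and hyperplanes and faces are those of $\widehat\A$.

Let $E\subsetneq F$ be flats. Remove from $F$ the hyperplanes which contain $E$ but not $F$. A connected component $\tau$ of what remains is a \textit{letter} with \textit{source} $E$ and \textit{target} $F$. Then $-\tau$ is another such letter. A \textit{path} is a sequence of letters in which the target of each is the source of the next. A \textit{word} is a non-empty path starting at the flat $0$.

A word $(\tau_1,\dots,\tau_k)$ with targets $F_1,\dots,F_k$ \textit{spells} the face which contains $v_1+\epsilon v_2+\dots+\epsilon^{k-1}v_k$, for $v_i\in\tau_i$ and small $\epsilon>0$. This face is open in $F_k$. It lies on the same side of a hyperplane $H\not\supseteq F_k$ as $\tau_i$, where $i$ is the first index with $F_i\not\subseteq H$.

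\begin{prop}\label{prop:read}
The set $V\setminus\{0\}$ is the union of $O(1)$ sets
\[
X=\{u>0,\ g_1\geq0,\dots,g_s\geq0\},\qquad s=O(1),
\]
called sectors, where $u,g_1,\dots,g_s$ are hinge functions and $u\geq0$ on $V$. For each sector there is an integer $k\leq D$ and a word $w(x)=(\tau_1(x),\dots,\tau_k(x))$ for each $x\in X$, such that:
\begin{enumerate}
\item[(i)] the point $x$ lies in the face spelled by $w(x)$;
\item[(ii)] for every $i\leq k$ and every function $\chi$ from letters to $\{\pm1\}$, there is a hinge function $h$ with $\sgn h(x)=\chi(\tau_i(x))$ for all $x\in X$.
\end{enumerate}
\end{prop}

For a subspace $G$, let $\pi_G$ be the orthogonal projection onto $G^\perp$, and let $|x|_G=|\pi_Gx|$ be the distance from $x$ to $G$. Let $\rho_r(x)$ be the distance from $x$ to the nearest flat of dimension $r$. Every proper flat lies in a flat of the next dimension, so
\[
|x|=\rho_0(x)\geq\rho_1(x)\geq\dots\geq\rho_D(x)=0.
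\]
For each flat $E$, fix a basis $L^E_1,L^E_2,\dots$ of the linear forms vanishing on $E$, consisting of forms of norm one which define hyperplanes of $\widehat\A$.

\subsection{Constructing hinge functions which vanish on subspaces}

\begin{lemma}\label{lem:compare}
Let $f,g\geq0$ be continuous, piecewise linear and positively homogeneous, and let $Y$ be a finite union of closed polyhedral cones. If $f$ vanishes at every zero of $g$ in $Y$, then $f\leq Mg$ on $Y$ for some constant $M$.
\end{lemma}

\begin{proof}
Divide $Y$ into finitely many polyhedral cones on which both functions are linear, and choose $M$ to work for the finitely many generators of these cones.
\end{proof}

Our substitute for multiplication is to multiply before applying the transform
\[
J[T](x)=\int_0^\infty T(tx)\,\frac{dt}{t^2}.
\]
Since $\int_0^\infty(1-\cos at)\,t^{-2}dt=\frac\pi2|a|$, for linear forms $L_j$ we have
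\begin{equation}\label{eq:cos}
J\Big[\sum_jc_j\cos L_j\Big]=-\frac\pi2\sum_jc_j|L_j|\qquad\text{whenever }\sum_jc_j=0.
\end{equation}

\begin{lemma}\label{lem:distance}
There are hinge functions $u_0,\dots,u_D$ and a number $B\geq1$, depending on $\A$, such that $B^{-1}\rho_r\leq u_r\leq B\rho_r$ for all $r$.
\end{lemma}

\begin{proof}
Take $u_D=0$. For $r<D$ let $u_r=J[T]$, where
\[
T=\prod_{\dim F=r}\ \sum_j(1-\cos L^F_j)
\]
and $F$ runs over flats. A product of cosines is a linear combination of cosines, and $T(0)=0$, so $u_r$ is a hinge function by \eqref{eq:cos}. It is non-negative. It vanishes at $x$ exactly when $T(tx)=0$ for all $t$. By analyticity, this means that one factor vanishes for all $t$, that is, $\rho_r(x)=0$. Now apply Lemma \ref{lem:compare} in both directions to $u_r$ and $\min_F\sum_j|L^F_j|$. The latter function is within constant factors of $\rho_r$.
\end{proof}

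The next lemma allows smooth factors. Sampling from a Fourier representation is a classical way to construct shallow networks \cite{Bar,Bre,YSW}. Here we sample whole alternating sums, of the kind known as switching components in discrete tomography. This makes the error vanish on prescribed subspaces.

\begin{lemma}\label{lem:sample}
Let $G_1,\dots,G_M$ be proper subspaces of $V$, not necessarily distinct. Let $f_j:G_j^\perp\to\R$ be the sum of a constant and a smooth compactly supported function, with $f_j(0)=0$. Suppose that $T(x)=\prod_jf_j(\pi_{G_j}x)$ is even. Then for each $\epsilon>0$ there is a hinge function $h$ such that
\[
|h(x)-J[T](x)|\leq\epsilon\min_j|x|_{G_j}\qquad\text{for all }x\in V.
\]
\end{lemma}

\begin{proof}
By Fourier inversion, there are Schwartz functions $\varphi_j$ on $G_j^\perp$ with
\[
f_j(\pi_{G_j}x)=\int_{G_j^\perp}(e^{i\omega_j\cdot x}-1)\varphi_j(\omega_j)\,d\omega_j.
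\]
Write $\omega=(\omega_1,\dots,\omega_M)$, put $\omega_I=\sum_{j\in I}\omega_j$ for $I\subseteq\{1,\dots,M\}$, and let $\varphi(\omega)$ be the real part of $\prod_j\varphi_j(\omega_j)$. Multiplying, averaging over $x$ and $-x$, and taking real parts gives
\[
T(x)=\int\sum_I(-1)^{M-|I|}\big(\cos(\omega_I\cdot x)-1\big)\varphi(\omega)\,d\omega.
\]
Subtracting $1$ from each cosine has no effect, since the signs sum to zero. The function $|\omega|\varphi(\omega)$ is integrable, so Fubini's theorem yields
\[
J[T](x)=\int h_\omega(x)\varphi(\omega)\,d\omega,\qquad h_\omega(x)=-\frac\pi2\sum_I(-1)^{M-|I|}|\omega_I\cdot x|.
\]
Pairing $I$ with $I\cup\{j\}$ for $j\notin I$ shows that $|h_\omega(x)|\leq2^M|\omega_j\cdot x|$ for each $j$. With $\rho(x)=\min_j|x|_{G_j}$ we get $|h_\omega(x)|\leq2^M|\omega|\rho(x)$.

The functions $\omega\mapsto h_\omega(x)/(|\omega|\rho(x))$ on $\{\omega\neq0\}$, indexed by the points $x$ with $\rho(x)>0$, are therefore uniformly bounded. Their subgraphs form a semialgebraic family, so they have finite Vapnik--Chervonenkis dimension \cite{GJ}. For such a class, the uniform law of large numbers \cite[Chapter II]{Pol} says that the integrals against any probability measure can be approximated, uniformly over the class and to any accuracy, by the averages over one finite sample. By continuity a countable dense set of indices $x$ suffices, so there is no issue of measurability.

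Apply this to the normalised positive and negative parts of the finite measure $|\omega|\varphi(\omega)\,d\omega$. We obtain a finite linear combination $h$ of the functions $h_\omega$ with $|h-J[T]|\leq\epsilon\rho$ wherever $\rho>0$. Where $\rho=0$, both $h$ and $J[T]$ vanish.
\end{proof}

\subsection{Prescribing a hinge function near a flat}

Say that $x$ is \textit{$\eta$-close} to a flat $E$ if $x\notin E$ and $|x|_E\leq\eta|x|_G$ for every flat $G$ not containing $E$. Every $x\neq0$ is $\eta$-close to the flat $0$.

\begin{lemma}\label{lem:block}
Let $E\subseteq F$ be flats of dimensions $p\leq q<D$, and let $L$ be a linear form vanishing on $F$. Let $\psi$ be a smooth odd function on the unit sphere of $E^\perp$, which vanishes near every flat $G\neq F$ of dimension $q$ containing $E$. Then there is $\eta_0>0$ such that for every $\epsilon>0$ some hinge function $h$ satisfies
\begin{align*}
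\big|h(x)-L(x)\,\psi(\pi_Ex/|x|_E)\big|&\leq\epsilon\rho_q(x)&&\text{if $x$ is $\eta_0$-close to $E$,}\\
|h(x)|&\leq\epsilon\rho_q(x)&&\text{if $x$ is $\eta_0$-close to a flat $E'\neq E$ of dimension $p$.}
\end{align*}
\end{lemma}

\begin{proof}
Choose a smooth function $\alpha$ which is $0$ on $[0,1]$ and $1$ on $[2,\infty)$, and a smooth function $\beta$ supported in $[1,2]$ with $\int\beta(t)\,dt/t=1$. Put
\[
T(x)=\Big(L(x)\big(1-\alpha(|x|_F/2)\big)\Big)\cdot\Big(\psi(\pi_Ex/|x|_E)\,\beta(|x|_E)\Big)\cdot\prod_G\alpha(R|x|_G),
\]
where $G$ runs over the flats of dimension $p$ or $q$ other than $E$ and $F$. By the assumption on $\psi$, we can take $R\geq2$ so large that the factors with $G\supseteq E$ are equal to $1$ on the support of the second bracket. On that support the first bracket equals $L(x)$, because $|x|_F\leq|x|_E\leq2$.

The function $T$ is even and has the form required by Lemma \ref{lem:sample}. Every flat of dimension $q$ is among the subspaces involved. Hence some hinge function is within $\epsilon\rho_q$ of $J[T]$, and it remains to evaluate $J[T]$. Let $\eta_0=1/(2R)$. Only those $t$ with $1\leq t|x|_E\leq2$ contribute to the integral.

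If $x$ is $\eta_0$-close to $E$, then $Rt|x|_G\geq2$ for these $t$ and all $G\not\supseteq E$. Consequently
\[
J[T](x)=L(x)\psi(\pi_Ex/|x|_E)\int_0^\infty\beta(t|x|_E)\frac{dt}t=L(x)\psi(\pi_Ex/|x|_E).
\]
If $x$ is $\eta_0$-close to $E'$, then $Rt|x|_{E'}\leq R\eta_0t|x|_E\leq1$. The factor with $G=E'$ vanishes, and so $J[T](x)=0$.
\end{proof}

\subsection{Constructing the sectors}

\begin{proof}[Proof of Proposition \ref{prop:read}]
Take $u_r$ and $B$ from Lemma \ref{lem:distance}. By equivalence of norms, we may enlarge $B$ so that $|x|_{F\cap G}\leq B(|x|_F+|x|_G)$ for all flats $F,G$.

Fix $0<\delta\leq1$ and integers $0=r_0<r_1<\dots<r_k\leq D$, with $k\geq1$. For $0<\eta<\delta$, let $Z$ be the set defined by
\begin{gather*}
u_{r_k-1}>0,\qquad u_{r_k}\leq0,\\
u_r\leq\eta u_{r-1}\ \text{ for }r\in\{r_1,\dots,r_k\},\qquad u_r\geq\delta u_{r-1}\ \text{ for all other }1\leq r<r_k.
\end{gather*}
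We show that $Z$ is a union of $O(1)$ sectors if $\eta$ is small enough in terms of $\A$ and $\delta$. Afterwards we cover $V\setminus\{0\}$ by $O(1)$ sets of this kind.

\medskip\noindent\textbf{The word of a point.}
Let $x\in Z$, and let $F_i$ be a nearest flat of dimension $r_i$. Then $x\in F_k$, while $x\notin F_i$ for $i<k$. For $1\leq i\leq k$, the inequalities defining $Z$ give
\[
\rho_{r_i}(x)\leq B^2\eta\,\rho_{r_i-1}(x),\qquad\rho_{r_i-1}(x)\geq B^{-2}\delta^D\rho_{r_{i-1}}(x).
\]
If a flat $G$ does not contain $F_i$, then $\dim(G\cap F_i)<r_i$, so $\rho_{r_i-1}(x)\leq B(|x|_G+\rho_{r_i}(x))$. Put $\theta=\delta^D/(2B^3)$. For $\eta\leq1/(2B^3)$ we conclude that
\begin{equation}\label{eq:scales}
|x|_{F_i}\leq B^2\eta\,|x|_{F_{i-1}},\qquad|x|_G\geq\theta\,|x|_{F_{i-1}}\quad\text{for all flats }G\not\supseteq F_i.
\end{equation}
Assume also that $4B^2\eta\leq\theta$. Every flat at distance at most $|x|_{F_i}$ from $x$ then contains $F_i$. So the $F_i$ are unique and form a chain. Moreover, $x$ is $(B^2\eta/\theta)$-close to $F_i$ for $0\leq i<k$.

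For a letter $\tau$ from $E$ to $F$, let $K(\tau)$ be the set of unit vectors in $\tau\cap E^\perp$ at distance at least $\theta/2$ from each hyperplane containing $E$ but not $F$. This set is compact and does not depend on $\eta$. By \eqref{eq:scales}, the unit vector
\[
\xi_i=\pi_{F_{i-1}}x/|x|_{F_{i-1}}
\]
is within $2B^2\eta$ of $K(\tau_i)$ for a letter $\tau_i$ from $F_{i-1}$ to $F_i$. It is the letter which lies on the same side as $x$ of each hyperplane containing $F_{i-1}$ but not $F_i$. We set $w(x)=(\tau_1,\dots,\tau_k)$, and (i) follows.

Note that $K(-\tau)=-K(\tau)$. Also, $K(\tau)$ is disjoint from every flat $F'\supseteq E$ with $\dim F'=\dim F$ and $F'\neq F$, because some hyperplane contains $F'$ but not $F$. In particular, the sets $K(\tau)$ with a given source and a given dimension of the target are pairwise disjoint.

In the next two parts we choose finitely many functions, none of which depends on $\eta$. We may therefore decrease $\eta$ after they have all been chosen.

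\medskip\noindent\textbf{Reading a letter up to sign.}
We prove (ii) on $Z$ for functions with $\chi(-\tau)=\chi(\tau)$. Put $p=r_{i-1}$. For each flat $E$ of dimension $p$, choose a smooth even function $s_E$ on the unit sphere of $E^\perp$ which equals $\chi(\tau)$ near $K(\tau)$, for every letter $\tau$ from $E$ to a flat of dimension $r_i$. If $y_1,y_2,\dots$ are orthonormal coordinates on $E^\perp$ and $\xi=\pi_Ex/|x|_E$, then
\[
|x|_E\,s_E(\xi)=\sum_jy_j(\pi_Ex)\cdot y_j(\xi)s_E(\xi).
\]
Apply Lemma \ref{lem:block} to each summand, with $F=E$ and $\psi=y_js_E$. Add the resulting hinge functions over all $j$ and $E$, with $\epsilon$ so small that the errors total at most $\rho_p/2$. For small $\eta$, the sum $h$ satisfies
\[
|h(x)-\chi(\tau_i)\rho_p(x)|\leq\rho_p(x)/2\qquad\text{on }Z.
\]
Since $\rho_p>0$ on $Z$, the sign of $h(x)$ is $\chi(\tau_i)$.

\medskip\noindent\textbf{Reading the signs.}
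For a letter $\tau$ from $E$ to $F$, let $j(\tau)$ be the first $j$ such that $L^E_j$ does not vanish on $F$, and let $o(\tau)$ be the sign of this form on $\tau$. Then $j(-\tau)=j(\tau)$ and $o(-\tau)=-o(\tau)$. Given $j_1,\dots,j_k$, the previous part shows that the set
\[
Z'=\{x\in Z:j(\tau_i)=j_i\text{ for all }i\}
\]
is cut out of $Z$ by $k$ inequalities $g\geq0$ with $g$ a hinge function. Suppose it is non-empty. On $Z'$ the linear form $L^0_{j_1}$ has sign $o(\tau_1)$. We claim that for each $1\leq i<k$, some hinge function has sign $o(\tau_i)o(\tau_{i+1})$ on $Z'$.

Put $p=r_{i-1}$ and $q=r_i<D$. For each pair of flats $E\subset F$ of dimensions $p$ and $q$, choose a smooth odd function $\psi_{E,F}$ on the unit sphere of $E^\perp$ with two properties: it equals $o(\tau)$ near $K(\tau)$ for each letter $\tau$ from $E$ to $F$, and it vanishes near all other flats of dimension $q$ containing $E$. Apply Lemma \ref{lem:block} with $L=L^F_{j_{i+1}}$, and add over all pairs, with errors totalling at most $\theta\rho_q/2$. For small $\eta$ and $x\in Z'$, only the pair $(F_{i-1},F_i)$ contributes more than an error term. Hence the sum $h$ satisfies
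\[
\big|h(x)-o(\tau_i)L^{F_i}_{j_{i+1}}(x)\big|\leq\theta\rho_q(x)/2.
\]
The number $L^{F_i}_{j_{i+1}}(x)$ has sign $o(\tau_{i+1})$. By \eqref{eq:scales} with $i+1$ in place of $i$, its absolute value is at least $\theta\rho_q(x)>0$. This proves the claim.

So for given signs $o_1,\dots,o_k$, the set $X=\{x\in Z':o(\tau_i)=o_i\text{ for all }i\}$ is cut out of $Z'$ by $k$ further inequalities. For an arbitrary $\chi$, the function $\chi'(\tau)=\chi(o_io(\tau)\tau)$ satisfies $\chi'(-\tau)=\chi'(\tau)$, and $\chi'(\tau_i)=\chi(\tau_i)$ on $X$. Thus (ii) holds on $X$ in full, and $Z$ is a union of at most $(2D)^D$ sectors.

\medskip\noindent\textbf{Covering all points.}
Choose $1=\delta_0>\delta_1>\dots>\delta_D>0$ successively, so that $\eta=\delta_{j+1}$ is small enough for $\delta=\delta_j$ and for every sequence $r_1<\dots<r_k$. Let $x\neq0$, and let $r^*$ be the least index with $u_{r^*}(x)=0$. There are at most $D-1$ ratios $u_r(x)/u_{r-1}(x)$ with $1\leq r<r^*$, so one of the $D$ open intervals $(\delta_{j+1},\delta_j)$ contains none of them. Let $r_1<\dots<r_k=r^*$ be the indices $r\leq r^*$ whose ratio is at most $\delta_{j+1}$. Then $x$ lies in the corresponding set $Z$. At most $D2^D$ sets $Z$ arise in this way.
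\end{proof}

\section{Other direction of Theorem \ref{thm:main}}

\subsection{From inequalities to networks}

A \textit{basic set} of \textit{size} $s+1$ is a set
\[
Y=\{u>0,\ g_1g_1'\geq0,\dots,g_sg_s'\geq0\},
\]
where all the functions are hinge functions and $u\geq0$ on $V$. A condition $g\geq0$ can be included in the form $gu\geq0$. So a sector is a basic set of size $O(1)$. By Proposition \ref{prop:read}(ii), each further condition of the form $\chi(\tau_i(x))=1$ or $\chi(\tau_i(x))=\chi'(\tau_l(x))$ increases the size by one.

\begin{lemma}\label{lem:network}
Let $P$ be an $\A$-set. If $\widehat P$ is a union of basic sets of total size $W\geq1$, then $P$ has a formula of length $O(W)$, and is classified by a network with three hidden layers and tail size $O(W)$.
\end{lemma}

\begin{proof}
The condition $gg'\geq0$ is a Boolean combination of the positivity sets of $\pm g$ and $\pm g'$, each used once. This gives the formula.

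For each basic set $Y$ in the union, put
\[
z_Y=\sum_j\big(|g_j|+|g_j'|-|g_j+g_j'|\big)\geq0,
\]
so that $Y=\{u_Y>0,\ z_Y=0\}$. The complement of $\widehat P$ is closed and is a union of faces, so it is a finite union of closed polyhedral cones. On this complement, $z_Y=0$ implies $u_Y=0$. By Lemma \ref{lem:compare} we have $u_Y\leq M_Yz_Y$ there, for some $M_Y$. Hence
\[
\sum_Y\relu(u_Y-M_Yz_Y)
\]
is positive on $\widehat P$ and zero elsewhere. The first hidden layer provides the hinge functions. The second computes $u_Y=\relu(u_Y)$ and the absolute values in $z_Y$, and the third has one neuron for each $Y$. Restricting to $x_D=1$ gives the network.
\end{proof}

\subsection{Constructing lists and colours}

To prove Theorem \ref{thm:main}(a), we let one letter of $w(x)$ propose a short list of candidates for the whole word, and we check each candidate with few comparisons. The lists play the same role as in the adjacency labelling of sparse graphs \cite{KNR}.

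\begin{lemma}\label{lem:lists}
One can give each letter a list of $O(\kappa)$ words and one of $O(\kappa^3)$ colours, such that:
\begin{enumerate}
\item[(i)] every word is on the list of one of its own letters;
\item[(ii)] if $w'$ is on the list of a letter of $w$, and the words $w$ and $w'$ have the same sequence of colours, then $w=w'$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, a chain is a sequence of consecutive steps. Let $\tau$ be a letter from $E$ to $F$. Modulo $E$, its closure is a pointed polyhedral cone. Choose a complete nested sequence of faces of this cone. Their spans give a chain from $E$ to $F$. The letter is determined by this chain together with, at each step, the side of the smaller flat on which the chosen face lies. Indeed, these data determine the sign on $\tau$ of each form defining a hyperplane which contains $E$ but not $F$.

Also fix a chain from each flat to $V$. To a path we attach the concatenation of the chains of its letters, followed by the fixed chain from its last flat to $V$. A given chain is attached to at most $4^D$ paths, since we only have to choose the targets and the sides. The chain attached to a word is a flag.

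By the definition of $\kappa$ and Hall's marriage theorem, we can assign to each flag one of its steps, using no step more than $\kappa$ times. For a word $w$, the step assigned to its flag lies either in the chain of one of its letters, or in the fixed chain above the target of its last letter. Put $w$ on the list of that letter. A letter receives words through at most $D$ steps, so each list has at most $\Lambda=D4^D\kappa$ entries. This gives (i).

For a flat $F$, let $a(F)$ be the number of chains from $0$ to $F$, and $b(F)$ the number from $F$ to $V$. The $a(F)b(F)$ flags through $F$ use at most $D(a(F)+b(F))$ steps, so
\[
\min(a(F),b(F))\leq2D\kappa.
\]
Call $F$ \textit{low} if $a(F)\leq2D\kappa$, and \textit{high} otherwise. The flat $0$ is low, and so is every flat contained in a low flat. Put $Q=2D4^D\kappa$. At most $Q$ paths lead from $0$ to a given low flat, and at most $Q$ paths start at a given high flat, counting empty paths. In particular, at most $Q$ letters have a given low target, and at most $Q$ have a given high source.

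The \textit{pivot} of a word is its last letter with a low source. A given letter is the pivot of at most $Q^2$ words. Indeed, there are at most $Q$ choices for what precedes it, and either its target is high or the word ends with it.

Draw an arrow from a letter $\tau$ to a different letter $\tau'$ in each of the following cases:
\begin{itemize}
\item they have the same low target, or the same high source;
\item $\tau$ is the pivot of a word $w$, and $\tau'$ is the pivot of a word on the list of a letter of $w$.
\end{itemize}
Each letter has at most $\Delta=2Q+Q^2D\Lambda=O(\kappa^3)$ outgoing arrows. Every subgraph of the underlying graph therefore has a vertex of degree at most $2\Delta$, so the graph has a proper colouring with $2\Delta+1$ colours. We let the colour also record whether the source is low.

Let $w,w'$ be as in (ii). Their pivots are in the same position and have the same colour, so they are equal by the second rule. Moving backwards from the pivot, corresponding letters have the same low target and the same colour, so they are equal. Moving forwards, they have the same high source and the same colour, so again they are equal.
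\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $P$ be an $\A$-set. Order each list, and encode the colours by $O(\log\kappa)$ bits. Take a sector $X$ whose words have length $k$, a position $i\leq k$, and an index $j$ up to the length of the longest list. Let $Y$ be the set of $x\in X$ such that:
\begin{itemize}
\item the list of $\tau_i(x)$ has a $j$-th entry $w'$, which has length $k$ and spells a face contained in $\widehat P$;
\item the words $w'$ and $w(x)$ have the same sequence of colours.
\end{itemize}
The first condition depends only on $\tau_i(x)$. Each bit of each colour of $w'$ is a function of $\tau_i(x)$, defined arbitrarily if the first condition fails. So the second condition consists of $O(\log\kappa)$ equations of the form $\chi(\tau_i(x))=\chi'(\tau_l(x))$. Thus $Y$ is a basic set of size $O(\log\kappa)$.

For $x\in Y$ we have $w(x)=w'$ by Lemma \ref{lem:lists}(ii), and so $x\in\widehat P$. Conversely, every $x\in\widehat P$ lies in a sector, and hence in one of the sets $Y$ by Lemma \ref{lem:lists}(i). There are $O(\kappa)$ sets $Y$, and Lemma \ref{lem:network} completes the proof.
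\end{proof}

\section{Proofs of Theorems \ref{thm:log} and \ref{thm:local}}

\begin{proof}[Proof of Theorem \ref{thm:log}]
A letter is determined by its source and by any face which it contains and which spans its target. So there are $n^{O(1)}$ letters, and we can encode them by $O(\log n)$ bits. For each sector, take the functions $u,-g_1,\dots,-g_s$, whose positivity sets determine whether a point belongs to it. For each position $i$ and each bit, take also the function which Proposition \ref{prop:read}(ii) provides for that bit. These are $O(\log n)$ hinge functions in total. From their positivity sets we can find a sector containing $x$, then the word $w(x)$, and then the face of $x$. Optimality was shown in Example \ref{ex:fans}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Choose $\A$ such that $P$ is an $\A$-set, and number the typical cones of each flat by integers up to $\nu=\nu(P)$. The local cone of $\widehat P$ is constant on each face. For a word $(\tau_1,\dots,\tau_k)$, let $C^{(i)}$ be the local cone on the face spelled by its first $i$ letters, and put $C^{(0)}=\widehat P$. That face is open in the target of $\tau_i$, so $C^{(i)}$ is typical for this target.

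Let $q$ lie in the face spelled by the first $i-1$ letters, with $q=0$ if $i=1$, and let $v\in\tau_i$. For small $\epsilon>0$, the point $q+\epsilon v$ lies in the face spelled by the first $i$ letters. Near $q$, the set $\widehat P$ agrees with $q+C^{(i-1)}$. So $C^{(i)}$ is the local cone of $C^{(i-1)}$ at $v$. It follows that $C^{(i)}$ and its number $n_i$ are determined by $n_{i-1}$ and $\tau_i$, where $n_0=1$. The whole word spells a face of $\widehat P$ exactly when $0\in C^{(k)}$.

Fix a sector $X$ and numbers $n_1,\dots,n_{k-1}$. The points of $X\cap\widehat P$ whose words produce these numbers are described by one condition on each letter, so they form a basic set of size $O(1)$. Since $k-1\leq d$, the set $\widehat P$ is a union of $O(\nu^d)$ such sets. Lemma \ref{lem:network} gives the first claim.

Now let $P$ come from a simplicial complex with algebraically independent vertex coordinates, and let $F\neq0$ be a subspace. Apart from the origin, the boundary of $\widehat P$ is covered by the cones over relatively open simplices with at most $d$ vertices, and the local cone is constant on each of these. Hence every typical cone of $F$ other than $\emptyset$ and $V$ belongs to such a simplex $\Sigma$, with $F$ meeting $\widehat\Sigma$ and contained in its span $\langle\Sigma\rangle$. It is enough to show that there are $O(1)$ such simplices.

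If there are sufficiently many in terms of $d$, the sunflower lemma \cite{ER} gives $D$ distinct ones $\Sigma_1,\dots,\Sigma_D$ of equal dimension, any two of which have the same set $K$ of common vertices. Let $U_j=\langle\Sigma_1\rangle\cap\dots\cap\langle\Sigma_j\rangle$. If $j<D$ and $U_j\neq\langle K\rangle$, take $y\in U_j\setminus\langle K\rangle$ with coordinates in the field generated by the vertex coordinates of $\Sigma_1,\dots,\Sigma_j$. The vertices of $\Sigma_{j+1}$ outside $K$ are generic over this field, and $\Sigma_{j+1}$ has at most $D-1$ vertices. So $y\notin\langle\Sigma_{j+1}\rangle$, and $\dim U_{j+1}<\dim U_j$. As $\dim U_1\leq D-1$, we get $F\subseteq U_D=\langle K\rangle$. But $\langle K\rangle$ does not meet $\widehat\Sigma_1$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB}
{\sc G.~Averkov and L.~Br\"ocker}, {\em Minimal polynomial descriptions of polyhedra and special semialgebraic sets}, arXiv:1002.0921, 2010.

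\bibitem{Bar}
{\sc A.~R. Barron}, {\em Universal approximation bounds for superpositions of a sigmoidal function}, IEEE Transactions on Information Theory, 39 (1993), pp.~930--945.

\bibitem{BMM}
{\sc P.~L. Bartlett, V.~Maiorov, and R.~Meir}, {\em Almost linear VC-dimension bounds for piecewise polynomial networks}, Neural Computation, 10 (1998), pp.~2159--2173.

\bibitem{Bjo}
{\sc A.~Bj\"orner}, {\em The homology and shellability of matroids and geometric lattices}, in Matroid Applications, Cambridge University Press, 1992, pp.~226--283.

\bibitem{Bre}
{\sc L.~Breiman}, {\em Hinging hyperplanes for regression, classification, and function approximation}, IEEE Transactions on Information Theory, 39 (1993), pp.~999--1013.

\bibitem{BKP}
{\sc G.~Brightwell, C.~Kenyon, and H.~Paugam-Moisy}, {\em Multilayer neural networks: one or two hidden layers?}, in Advances in Neural Information Processing Systems 9, 1996, pp.~148--154.

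\bibitem{Bro}
{\sc L.~Br\"ocker}, {\em On basic semialgebraic sets}, Expositiones Mathematicae, 9 (1991), pp.~289--334.

\bibitem{BHRSY}
{\sc F.~Brunck, C.~Hertrich, K.~Rue{\ss}, J.~Stade, and A.~Yehudayoff}, {\em Two ReLU layers is all you need}, arXiv:2610.28587, 2026.

\bibitem{DP}
{\sc C.~De~Concini and C.~Procesi}, {\em Wonderful models of subspace arrangements}, Selecta Mathematica, 1 (1995), pp.~459--494.

\bibitem{ER}
{\sc P.~Erd\H{o}s and R.~Rado}, {\em Intersection theorems for systems of sets}, J. London Math. Soc., 35 (1960), pp.~85--90.

\bibitem{GJ}
{\sc P.~W. Goldberg and M.~R. Jerrum}, {\em Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Machine Learning, 18 (1995), pp.~131--148.

\bibitem{KNR}
{\sc S.~Kannan, M.~Naor, and S.~Rudich}, {\em Implicit representation of graphs}, SIAM J. Discrete Math., 5 (1992), pp.~596--603.

\bibitem{LY}
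{\sc Y.~Liu and J.~Yang}, {\em Two-layer random ReLU networks can separate disjoint classes}, arXiv:2611.04211, 2026.

\bibitem{Pol}
{\sc D.~Pollard}, {\em Convergence of Stochastic Processes}, Springer, 1984.

\bibitem{Saf}
{\sc I.~Safran}, {\em Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks}, arXiv:2608.23877, 2026.

\bibitem{Sch}
{\sc C.~Scheiderer}, {\em Stability index of real varieties}, Inventiones Mathematicae, 97 (1989), pp.~467--483.

\bibitem{STW}
{\sc J.~Schicho, A.~K. Tewari, and A.~Warren}, {\em Positivity sets of hinge functions}, arXiv:2503.13512, 2025.

\bibitem{VG}
{\sc A.~N. Varchenko and I.~M. Gelfand}, {\em Heaviside functions of a configuration of hyperplanes}, Functional Analysis and Its Applications, 21 (1987), pp.~255--270.

\bibitem{War}
{\sc H.~E. Warren}, {\em Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc., 133 (1968), pp.~167--178.

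\bibitem{YSW}
{\sc J.~E. Yukich, M.~B. Stinchcombe, and H.~White}, {\em Sup-norm approximation bounds for networks through probabilistic methods}, IEEE Transactions on Information Theory, 41 (1995), pp.~1021--1027.

\bibitem{Zim}
{\sc J.~P. Zimmermann}, {\em Two hidden layer suffice: the caterpillar net}, arXiv:2610.26795, 2026.

\end{thebibliography}
\end{document}
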